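# Depth of Fast Encoders for ℓ⁰ Sparse Learning: Recovery under the Null Space Property Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast encoders are feed-forward networks trained to replace many iterations of a sparse solver by a few layers. We ask whether they exist whenever the dictionary has the robust null space property, the classical condition under which $\ell^1$ minimization solves the $\ell^0$ problem. They do not, unless every computation can be parallelized. We embed any Boolean circuit of size $S$ and depth $T$ into noiseless sparse recovery over a fixed dictionary of quasi-polynomial size. The dictionary has an arbitrarily strong null space property and noise amplification constant $\kappa=O(T\log S)$. Consequently, encoders of polylogarithmic depth exist for all dictionaries with this property if and only if all circuits collapse to polylogarithmic depth. Accelerated first-order methods use a number of iterations linear in $\kappa$, and depth $\kappa^{0.99}$ would already reduce every depth $T$ to $T^\gamma$ for every $\gamma>0$, up to logarithmic factors. Approximating the $\ell^0$ or Lasso objective within a factor $2^{c(\log n)^{1/5}}$ is also inherently sequential on these instances, although both can be minimized in polynomial time.

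## 1 INTRODUCTION

Consider the $\ell^0$ penalized least squares problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=\|\mathbf y-\mathbf D\mathbf x\|_2^2+\lambda\|\mathbf x\|_0, \tag{1}$$

where one dictionary $\mathbf D\in\mathbb R^{d\times n}$ serves many signals $\mathbf y$. Yang and Yu (2019) accelerate proximal gradient descent on (1). Following Gregor and LeCun (2010), they then unroll their methods into trained networks, expecting these to need far fewer layers than the methods need iterations. We study whether this expectation can hold in general.

Problem (1) is NP-hard (Natarajan, 1995), so the question concerns tractable instances. Let $\|\mathbf v\|_{(k)}$ be the sum of the $k$ largest magnitudes in $\mathbf v$. We say that $\mathbf D$ satisfies $\mathrm{NSP}(k,\rho,\kappa)$, where $\kappa\ge1$, if

(a) every column of $\mathbf D$ has $\ell^1$-norm at most 1;

(b) for every $\mathbf v\in\mathbb R^n$,

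$$\|\mathbf v\|_{(k)}\le\rho\|\mathbf v\|_1+\kappa\|\mathbf D\mathbf v\|_1. \tag{2}$$

Condition (a) fixes the scale, and (b) is the robust null space property (Foucart and Rauhut, 2013, Chapter 4). If $\rho<1/2$, every $k$-sparse $\mathbf x$ is both the unique sparsest and the unique minimum $\ell^1$-norm representation of $\mathbf D\mathbf x$. Conversely, if $\ell^1$ minimization recovers all $k$-sparse vectors, then (2) holds for some $\rho<1/2$ and some $\kappa$. The constant $\kappa$ bounds the amplification of noise and acts as a condition number.

Stronger assumptions do give shallow encoders. A logarithmic number of iterations suffices under restricted isometry (Blumensath and Davies, 2009) or incoherence (Chen et al., 2018). Under null space conditions alone, the known networks have depth growing with the constants in the condition (Colbrook et al., 2022). The known global rate of iteratively reweighted least squares deteriorates with the dimension (Kümmerle et al., 2021). We show that such losses are inherent in the problem.

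### 1.1 Main Results

- **Sparse recovery evaluates circuits (Theorem 2).** A circuit of size $S$ and depth $T$ can be evaluated by recovering an $s$-sparse binary vector from exact measurements. The dictionary depends on the circuit but not on its input. It satisfies $\mathrm{NSP}(As,1/A,O(T\log S))$, where $A$ is as large as we wish.

- **The accelerated iteration count is the optimal depth (Theorem 3).** Known methods halve the error in $O(\kappa\log n)$ iterations. Unless all circuits admit an arbitrary polynomial speedup, no encoder of quasi-polynomial size improves the exponent of $\kappa$. Architecture and weights may depend arbitrarily on the dictionary and on the distribution of signals, and only a constant average error is required.

- **Restricted eigenvalues do not remove the obstacle (Theorem 4).** Under a stronger complexity assumption, a polynomial lower bound also holds for the $\ell^2$ robust null space property.

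- **Coarse approximation does not remove it either (Theorem 5).** On the same instances, any point whose $\ell^0$ or Lasso objective is within a factor $A/8$ of the optimum reveals the output of the circuit.

Earlier limitations of learned solvers concern particular architectures. For example, Ablin et al. (2019) show that the deep layers of a convergent LISTA network approach ordinary proximal gradient steps. Lower bounds for parallel convex optimization (Diakonikolas and Guzmán, 2019; Bubeck et al., 2019) hide the objective behind an oracle, whereas an encoder knows its dictionary. Hardness results for sparse regression, such as that of Lin et al. (2026), concern instances believed to admit no polynomial-time algorithm.

The closest work is that of Kalai, Raz and Regev (2016). They prove that approximating linear programs over a fixed polyhedron is P-hard under quasi-polynomial reductions. Their programs describe probability distributions and carry no recovery guarantee. Here there are no sign constraints, and (2) must hold for all signed vectors and all supports. To our knowledge, no such hardness result was known under the null space property.

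Several ingredients are borrowed. Circuits are arithmetized as in interactive proofs (Goldwasser et al., 2015), and intermediate results are erased by the method of Bennett (1973). Encoding consistency constraints as linear equations on indicator vectors goes back at least to Arora et al. (1997). Lemma 2 adapts the expander argument of Berinde et al. (2008). Lemma 4 is a variant of the expansion theorem of Kalev and Ta-Shma (2022), proved by their method. The new step is to arrange a whole computation as a chain of hash maps that are lossless in both directions, and to show that every such chain has the null space property.

### 1.2 Notations

Bold letters denote real vectors and matrices, and $\mathbf v_J$ is the restriction of $\mathbf v$ to the index set $J$. The function $\|\cdot\|_{(k)}$ is a norm and is at most $\|\cdot\|_1$. For a map $\pi:\Sigma\to\Gamma$ of finite sets and $\mathbf v\in\mathbb R^\Sigma$, define $\pi\mathbf v\in\mathbb R^\Gamma$ by

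$$(\pi\mathbf v)_\gamma=\sum_{\sigma:\,\pi(\sigma)=\gamma}\mathbf v_\sigma .$$

Note that $\|\pi\mathbf v\|_1\le\|\mathbf v\|_1$. Circuits consist of NAND gates of fan-in two, and their size counts inputs and gates. Logarithms are in base two. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements.

## 2 ALGORITHMS AND DICTIONARIES

This section presents the accelerated benchmark, the class of encoders, and the dictionaries used in the lower bounds.

### 2.1 Accelerated Hard Thresholding

The benchmark uses the method of Sherman (2017), in the form given by Jambulapati and Tian (2023). Suppose $\mathbf B$ has $n$ columns, each of $\ell^1$-norm at most $\beta$. The method minimizes $\|\mathbf B\mathbf p-\mathbf b\|_1$ over the probability simplex, to additive error $\eta\le\beta$, in $O(\beta\log n/\eta)$ iterations. Each iteration uses a constant number of matrix-vector products, coordinatewise operations and normalizations, counted in exact arithmetic.

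Let $H_s$ keep the $s$ largest entries of a vector in magnitude.

> **Algorithm 1** Accelerated hard thresholding
>
> **Input:** $\mathbf y=\mathbf D\mathbf x^*$, where $\|\mathbf x^*\|_0\le s$ and $\|\mathbf x^*\|_1\le1$. Set $\mathbf x^{(0)}=\mathbf 0$.
>
> For $j=0,1,\dots$, with $R=2^{-j}$:
>
> 1. Apply the method above to $\mathbf B=R[\mathbf D,-\mathbf D]$ to find $\mathbf h$ with $\|\mathbf h\|_1\le R$ and $\|\mathbf D(\mathbf x^{(j)}+\mathbf h)-\mathbf y\|_1\le R/(24\kappa)$.
> 2. Set $\mathbf x^{(j+1)}=H_s(\mathbf x^{(j)}+\mathbf h)$.

**Proposition 1.** *Under $\mathrm{NSP}(s,1/16,\kappa)$, Algorithm 1 satisfies $\|\mathbf x^{(j)}-\mathbf x^*\|_1\le2^{-j}$, and each round takes $O(\kappa\log n)$ iterations.*

This is a routine restart argument. The lower bounds do not depend on it.

### 2.2 Fast Encoders

An *encoder* is a feed-forward network in which every unit applies a piecewise affine function to an affine combination of inputs and earlier units. ReLU, soft thresholding, hard thresholding and step functions are all allowed. Parameters are rational, and the *size* of an encoder is the number of bits in its description.

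**Definition 1.** (Achievable depth exponent) *A number $\alpha\ge0$ is achievable if there is a constant $C$ with the following property. Let $\mathbf D\in\mathbb R^{d\times n}$ satisfy $\mathrm{NSP}(s,1/16,\kappa)$, and put $L=\log(4dn\kappa)$. For every finitely supported distribution of $s$-sparse vectors $\mathbf x$ with $\|\mathbf x\|_1\le1$, some encoder $f$ of size at most $2^{L^C}$ and depth at most $\kappa^\alpha L^C$ satisfies*

$$\mathbb E\|f(\mathbf D\mathbf x)-\mathbf x\|_1\le1/10 .$$

The lower bounds use only the following property of encoders.

**Lemma 1.** (Simulation) *Consider an encoder of size $B$ and depth $h$, with inputs that are multiples of $1/Q$ in $[-1,1]$. Put $B'=B+d+n+\log Q$. Its outputs can be computed exactly by a circuit of size $\mathrm{poly}(B')$ and depth $O(h\log B')$.*

The lower bounds therefore also apply to any layers computable by circuits of polynomial size and polylogarithmic depth. This includes solving a weighted least squares problem with data of polynomial bit length (Csanky, 1976). Reweighted least squares and Newton-type methods run at polynomial precision are thus covered.

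### 2.3 Chain Dictionaries

**Definition 2.** (Lossless family) *A family of $q$ maps $\pi_j$ on a finite set $\Sigma$ is $(K,\varepsilon)$-lossless if every $P\subseteq\Sigma$ with $|P|\le K$ has subsets $P_j$ such that $\pi_j$ is injective on $P_j$ and every element of $P$ lies in at least $(1-\varepsilon)q$ of the $P_j$.*

A *line in direction $i$* in $\mathbb F_q^M$ is a set of $q$ points that agree outside coordinate $i$.

**Definition 3.** (Lossless chain) *A $(K,\varepsilon)$-lossless chain of length $N$ specifies, for each $t=1,\dots,N$, a direction $i_t$. For each line $\ell$ in that direction, it specifies a finite set of symbols $\Sigma_{t,\ell}$ and two $(K,\varepsilon)$-lossless families*

$$\big(\mathrm{in}_{t,z}:\Sigma_{t,\ell}\to\Gamma_{t-1,z}\big)_{z\in\ell},\qquad\big(\mathrm{out}_{t,z}:\Sigma_{t,\ell}\to\Gamma_{t,z}\big)_{z\in\ell},$$

*where the $\Gamma_{t,z}$ are finite sets of labels.*

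The dictionary of a chain acts on vectors $\mathbf x$ with one block $\mathbf x_{t,\ell}\in\mathbb R^{\Sigma_{t,\ell}}$ for each pair $(t,\ell)$. Let $\ell_t(z)$ be the line through $z$ in direction $i_t$. For $1\le t\le N$ and $z\in\mathbb F_q^M$, set

$$(\mathbf D\mathbf x)_{t,z}=\frac1{2q}\Big(\mathrm{in}_{t,z}\,\mathbf x_{t,\ell_t(z)}-\mathrm{out}_{t-1,z}\,\mathbf x_{t-1,\ell_{t-1}(z)}\Big), \tag{3}$$

omitting the second term when $t=1$. Each column has at most $2q$ nonzero entries, all equal to $\pm1/(2q)$. Hence condition (a) holds, and $d\le2qn$ once zero rows are deleted.

## 3 ANALYSIS OF CHAIN DICTIONARIES

A lossless family neither creates nor destroys large entries, even when the vector has entries of both signs.

**Lemma 2.** (Conservation of the largest entries) *Let $(\pi_j)$ be $(K,\varepsilon)$-lossless, let $k\le K$, and put $\varepsilon'=2\varepsilon+k/K$. For every $\mathbf v\in\mathbb R^\Sigma$,*

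$$\Big|\frac1q\sum_j\|\pi_j\mathbf v\|_{(k)}-\|\mathbf v\|_{(k)}\Big|\le\varepsilon'\|\mathbf v\|_1. \tag{4}$$

Both norms on the left of (4) have coefficient one. Errors along a chain therefore add up and do not multiply.

**Theorem 1.** (Null space property of chains) *Let $\mathbf D$ be the dictionary of a $(K,\varepsilon)$-lossless chain of length $N$. For $k\le K$ and every $\mathbf v$,*

$$\|\mathbf v\|_{(k)}\le2N\varepsilon'\|\mathbf v\|_1+2N\sum_{t,z}\|(\mathbf D\mathbf v)_{t,z}\|_{(k)}. \tag{5}$$

*In particular, $\mathbf D$ satisfies $\mathrm{NSP}(k,2N\varepsilon',2N)$.*

## 4 ANALYSIS OF FAST ENCODERS

### 4.1 From Circuits to Chains

We first rewrite a circuit as a reversible computation on a few polynomials.

**Definition 4.** (Reversible program) *A reversible program is a sequence $\mathcal L_0,\dots,\mathcal L_N$ of lists of named entries. Each entry is a polynomial in $\mathbb F_q[Z_1,\dots,Z_M]$ that depends on an input $\omega$. Step $t$ appends or deletes one entry $P$. It has a direction $i_t$, and for all $\omega$,*

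$$P=\Phi_t\big(\text{coefficients of the powers of }Z_{i_t}\text{ in the other entries}\big). \tag{6}$$

*Here $\Phi_t$ is a polynomial with coefficients in $\mathbb F_q[Z_1,\dots,Z_M]$ that does not depend on $\omega$.*

Write $\mathcal L_t^+$ for the longer of $\mathcal L_{t-1}$ and $\mathcal L_t$. A program *evaluates* a Boolean function $\mathcal C$ if the following hold:

- $\mathcal L_0=(V_0)$, where $V_0$ is a sum of fixed monomials whose coefficients are the input bits;
- $N$ is even, and $\mathcal L_t^+=(V_0,\mathcal C(\omega),0)$ for every $t>N/2$.

A Toffoli gate flips one bit when two other bits both equal 1.

**Lemma 3.** (Programs for circuits) *The following hold for every prime $q$.*

*(i) A circuit of size $S$ and depth $T$ is evaluated by a program with $M=O(\log S)$ variables and $N=O(T\log S)$ steps. Its lists have $O(\log S)$ entries, of degree at most 2 in each variable.*

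*(ii) Any output bit of a sequence of $T$ Toffoli gates on $w$ bits is evaluated by a program with $M=2$ and $N=O(T)$. Its lists have $O(1)$ entries, of degree less than $\lceil\sqrt w\rceil$ in each variable.*

The next lemma supplies the lossless families that turn a program into a chain.

**Lemma 4.** (Hashing with multiplicities) *Let $q>\delta$ be prime, and let $P\subseteq\mathbb F_q[X]$ consist of polynomials of degree at most $\delta$. Suppose $2^r>|P|(r\delta+1)$. Then there are sets $\mathrm{Bad}(f)\subseteq\mathbb F_q$ of size at most $r\delta$, one for each $f\in P$, such that for $f,g\in P$ and $j\notin\mathrm{Bad}(f)\cup\mathrm{Bad}(g)$,*

$$f\equiv g\pmod{(X-j)^r}\quad\Longrightarrow\quad f=g .$$

**Theorem 2.** (Sparse recovery evaluates circuits) *Let $\mathcal C$ be a circuit with one output, size $S\ge2$ and depth $T\ge1$. Let $A\ge2$ be an integer and $\Lambda=\log(SA)$. There are a dictionary $\mathbf D$ with $d,n\le2^{O(\Lambda^5)}$ and an even integer $s$ such that the following hold.*

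*(i) $\mathbf D$ satisfies $\mathrm{NSP}(As,1/A,\kappa)$ with $\kappa=O(T\log S)$.*

*(ii) Each input $\omega$ determines a vector $\mathbf x_\omega\in\{0,1\}^n$ with $s$ ones, and disjoint index sets $J_0,J_1$ of size $s/2$. The vector $\mathbf x_\omega$ equals 1 on $J_{\mathcal C(\omega)}$ and 0 on the other set.*

*(iii) The signal $\mathbf y_\omega=\mathbf D\mathbf x_\omega$ is a binary vector divided by a fixed integer $2q\le2^{O(\Lambda)}$. This binary vector and the indicators of $J_0,J_1$ can be computed from $\omega$ in size $2^{O(\Lambda^5)}$ and depth $\Lambda^{O(1)}$.*

By (ii), any estimate $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x_\omega\|_{(s)}<s/2$ reveals the output:

$$\mathcal C(\omega)=1\iff\sum_{i\in J_1}\hat{\mathbf x}_i>\sum_{i\in J_0}\hat{\mathbf x}_i. \tag{7}$$

### 4.2 Depth under the Null Space Property

**Theorem 3.** (Depth of fast encoders)

*(i) The exponent 0 is achievable if and only if every circuit of size $S$ has an equivalent circuit of depth $(\log S)^{O(1)}$.*

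*(ii) Suppose some $\alpha<1$ is achievable. Then for every $\gamma>0$ there is a constant $C$ such that every circuit of size $S\ge4$ and depth $T$ has an equivalent circuit of size at most $2^{(\log S)^C}$ and depth at most $T^\gamma(\log S)^C$.*

The conclusion of (ii) would give every problem in P circuits of quasi-polynomial size whose depth is an arbitrarily small power of the input length. If even one problem in P has no such circuits, the exponent of $\kappa$ in Proposition 1 cannot be improved. Part (i) shows that some complexity assumption is necessary.

### 4.3 Depth under the Restricted Eigenvalue Condition

Statistical guarantees often use the $\ell^2$ form of (2):

$$\|\mathbf v_J\|_2\le\frac{\rho}{\sqrt k}\|\mathbf v\|_1+\tau\|\mathbf D\mathbf v\|_2\qquad\text{for all }\mathbf v\text{ and all }|J|\le k. \tag{8}$$

For $\rho\le1/8$, this gives $\|\mathbf v_J\|_2\le2\tau\|\mathbf D\mathbf v\|_2$ whenever $\|\mathbf v_{J^c}\|_1\le3\|\mathbf v_J\|_1$. That is the restricted eigenvalue condition of Bickel et al. (2009).

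**Theorem 4.** (Embedding with restricted eigenvalues) *Let $\mathcal C$ be an output bit of a sequence of $T$ Toffoli gates on $w$ bits. Let $A\ge2$ be an integer and $\Lambda=\log(TwA)$. There is a dictionary with $d,n\le2^{O(\sqrt w\Lambda^2)}$ that satisfies (a), and satisfies (8) with*

$$k=As,\qquad\rho=1/A,\qquad\tau=(TwA)^{O(1)}.$$

*Parts (ii) and (iii) of Theorem 2 hold for it, with size $2^{O(\sqrt w\Lambda^2)}$ in (iii).*

*Consequently, there is an absolute constant $\alpha_0>0$ with the following property. Suppose all dictionaries satisfying (a) and (8), with $k=s$ and $\rho=1/16$, have encoders of size $\mathrm{poly}(dn\tau)$ and depth $\tau^{\alpha_0}\mathrm{polylog}(dn\tau)$ that meet the error requirement of Definition 1. Then every such $\mathcal C$ has a circuit of depth $\sqrt T\,\mathrm{poly}(w,\log T)$ and size $2^{O(\sqrt w\log^2(Tw))}$.*

For $T=2^{w^{0.1}}$, this would speed up every iterated computation on $w$ bits almost quadratically, using $2^{O(w^{0.7})}$ gates. That is far too few to tabulate the $2^w$ states, and we know of no such simulation.

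## 5 ROADMAP OF PROOFS

The state of a computation is stored in the coefficients of a few polynomials. The state is long, but the restriction of these polynomials to a line has a short description. Each block of $\mathbf x_\omega$ is the indicator of one such restriction. Equation (3) says that consecutive steps agree where their lines cross. Only the first step has a nonzero right-hand side, so $\mathbf y_\omega$ is available without running the computation.

The main difficulty is that (2) concerns arbitrary signed vectors. A step that forgets information can merge many small entries into one large entry, which would violate (2). Reversibility prevents this. The lists before and after a step determine each other on every line in its direction, so both the incoming and the outgoing maps are lossless. Lemma 2 then traces the large entries of any vector back to the first step, where they must appear in $\mathbf D\mathbf v$.

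A second difficulty is that the sparsity $s=Nq^{M-1}$ is much larger than the number $q$ of points on a line. Ordinary polynomial evaluation has only $q$ possible values per entry and is not lossless on sets this large. Evaluation with multiplicity $r$ is lossless on sets of size exponential in $r$, by Lemma 4. A polylogarithmic $r$ therefore suffices.

Complete proofs are in Section 7.

## 6 DISCUSSION ABOUT APPROXIMATE MINIMIZERS

Methods for (1) usually aim at a good sub-optimal solution. On our instances, even a very poor one reveals the output of the circuit. For $p\in\{0,1\}$, let

$$F_p(\mathbf x)=\|\mathbf y_\omega-\mathbf D\mathbf x\|_2^2+\lambda\|\mathbf x\|_p .$$

**Theorem 5.** (Approximate minimizers reveal the output) *In Theorem 2, let $A\ge8$ and $0<\lambda\le1/(8Ads\kappa^2)$. Then $\mathbf x_\omega$ is the unique global minimizer of $F_0$. For $p\in\{0,1\}$, every $\hat{\mathbf x}$ with*

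$$F_p(\hat{\mathbf x})\le\frac A8\min_{\mathbf x}F_p(\mathbf x)$$

*satisfies (7).*

Taking $A=S$ gives $A/8\ge2^{c(\log n)^{1/5}}$ for an absolute constant $c>0$ and all large $S$. Encoders of quasi-polynomial size and polylogarithmic depth that attain this ratio would therefore collapse all circuits to polylogarithmic depth. Yet one linear program, $\min\{\|\mathbf x\|_1:\mathbf D\mathbf x=\mathbf y_\omega\}$, finds the exact minimizer of $F_0$.

## 7 APPENDIX

**Proof of Proposition 1.** Suppose $\|\mathbf x^{(j)}-\mathbf x^*\|_1\le R$. The inner problem has optimal value zero, so the required $\mathbf h$ is found in $O(\kappa\log n)$ iterations. The vector $\mathbf v=\mathbf x^{(j)}+\mathbf h-\mathbf x^*$ has $\|\mathbf v\|_1\le2R$. By (2), $\|\mathbf v\|_{(s)}\le R/8+R/24=R/6$.

Let $I\supseteq\mathrm{supp}(\mathbf x^*)$ have size $s$, and let $I'$ be the set kept by $H_s$. Then $\|(\mathbf x^*+\mathbf v)_{I\setminus I'}\|_1\le\|\mathbf v_{I'\setminus I}\|_1$. Hence

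$$\|\mathbf x^{(j+1)}-\mathbf x^*\|_1=\|\mathbf v_{I'}\|_1+\|\mathbf x^*_{I\setminus I'}\|_1\le\|\mathbf v_{I'}\|_1+\|\mathbf v_{I\setminus I'}\|_1+\|\mathbf v_{I'\setminus I}\|_1\le R/2.\qquad\square$$

**Proof of Lemma 1.** Let $Q'$ be the product of all denominators in the encoder. By induction, the value of a unit at depth $j$ is an integer of $\mathrm{poly}(B')$ bits divided by $Q(Q')^{2j}$. Evaluating a unit takes multiplications by constants, an iterated addition, comparisons with breakpoints and a selection. Each of these has circuits of polynomial size and logarithmic depth. $\square$

**Proof of Lemma 2.** Sort $\Sigma$ by decreasing $|\mathbf v_\sigma|$ and cut it into consecutive groups $P^0,P^1,\dots$ of size $K$, the last possibly smaller. Apply Definition 2 to each group, and let $\mathbf g_j^i$ be the restriction of $\mathbf v$ to $P_j^i$. Write

$$\mathbf v=\mathbf g_j^0+\sum_{i\ge1}\mathbf g_j^i+\mathbf e_j .$$

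Each coordinate belongs to the remainder $\mathbf e_j$ for at most $\varepsilon q$ values of $j$. Thus $\frac1q\sum_j\|\mathbf e_j\|_1\le\varepsilon\|\mathbf v\|_1$.

By injectivity, $\pi_j\mathbf g_j^i$ has the same nonzero entries as $\mathbf g_j^i$. For $i\ge1$, this gives

$$\|\pi_j\mathbf g_j^i\|_{(k)}\le k\|\mathbf v_{P^i}\|_\infty\le\frac kK\|\mathbf v_{P^{i-1}}\|_1 .$$

Since $P^0$ contains the $k$ largest entries of $\mathbf v$, it also gives

$$\|\mathbf v\|_{(k)}-\|\mathbf e_j\|_1\le\|\pi_j\mathbf g_j^0\|_{(k)}\le\|\mathbf v\|_{(k)} .$$

Finally, $\|\pi_j\mathbf e_j\|_{(k)}\le\|\mathbf e_j\|_1$. The triangle inequality yields

$$\big|\|\pi_j\mathbf v\|_{(k)}-\|\mathbf v\|_{(k)}\big|\le2\|\mathbf e_j\|_1+\frac kK\|\mathbf v\|_1 .$$

Averaging over $j$ proves (4). $\square$

**Proof of Theorem 1.** Put

$$h_t=\sum_\ell\|\mathbf v_{t,\ell}\|_{(k)},\qquad m_t=\sum_\ell\|\mathbf v_{t,\ell}\|_1,\qquad u_t=\sum_z\|(\mathbf D\mathbf v)_{t,z}\|_{(k)},$$

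with $h_0=m_0=0$. The lines in one direction partition $\mathbb F_q^M$. Apply Lemma 2 to the incoming maps of step $t$, then (3), then Lemma 2 to the outgoing maps of step $t-1$:

$$\begin{aligned}
h_t&\le\frac1q\sum_z\|\mathrm{in}_{t,z}\mathbf v_{t,\ell_t(z)}\|_{(k)}+\varepsilon'm_t\\
&\le\frac1q\sum_z\|\mathrm{out}_{t-1,z}\mathbf v_{t-1,\ell_{t-1}(z)}\|_{(k)}+2u_t+\varepsilon'm_t\\
&\le h_{t-1}+2u_t+\varepsilon'(m_{t-1}+m_t).
\end{aligned}$$

For $t=1$ the sum in the second line is absent. It follows that $h_t\le2\varepsilon'\|\mathbf v\|_1+2\sum_{t'}u_{t'}$ for every $t$. Since $\|\mathbf v\|_{(k)}\le\sum_{t=1}^Nh_t$, we obtain (5). $\square$

**Proof of Lemma 3.** Rule (6) permits sums and products of entries and fixed polynomials. It also permits extracting a coefficient with respect to one variable, and replacing one variable by another. A program can be run backward, and it can carry additional entries unchanged.

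Suppose $P$ is obtained from $V$ by $h$ such operations. Append the results in order, then delete the intermediate ones in reverse order. This transforms $(V)$ into $(V,P)$ in fewer than $2h$ steps, with at most $h+1$ entries.

Below we define polynomials $V_0,\dots,V_T$ with two properties. First, $\Delta_t=V_t-V_{t-1}$ is obtained by at most $h$ operations from $V_{t-1}$, and also by at most $h$ operations from $V_t$. Second, $\mathcal C(\omega)$ is a fixed coefficient of $V_T$. The first property gives the following transformation in $O(h)$ steps:

$$(V_{t-1})\to(V_{t-1},\Delta_t)\to(V_{t-1},\Delta_t,V_t)\to(\Delta_t,V_t)\to(V_t).$$

After reaching $(V_T)$, pass to $(V_T,\mathcal C(\omega))$ by coefficient extractions. Run the $T$ transformations backward, carrying the output, to reach $(V_0,\mathcal C(\omega))$. Then double the number of steps by alternately appending and deleting the zero polynomial. The resulting program evaluates $\mathcal C$. It remains to define the $V_t$.

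(i) Name the nodes of the circuit by strings $a\in\{0,1\}^m$, where $m=\lceil\log S\rceil$. Let $v_a\in\{0,1\}$ be the value of node $a$. Use three groups $Z,U,W$ of $m$ variables each, write $Z^a=\prod_iZ_i^{a_i}$, and put

$$V_t=\sum_{\mathrm{depth}(a)\le t}v_aZ^a .$$

If gate $g$ reads nodes $a(g)$ and $b(g)$, then

$$\Delta_t=\sum_{\mathrm{depth}(g)=t}\big(1-v_{a(g)}v_{b(g)}\big)Z^g .$$

Let $V$ be either $V_{t-1}$ or $V_t$. Obtain $V(U)$ and $V(W)$ by $2m$ replacements of variables, and form

$$V(U)\,V(W)\sum_{\mathrm{depth}(g)=t}Z^g\,U^{\mathbf 1-a(g)}\,W^{\mathbf 1-b(g)} .$$

This has degree at most 2 in each variable. Its coefficient of $U_1\cdots U_mW_1\cdots W_m$ is $\sum_gv_{a(g)}v_{b(g)}Z^g$, because gates of depth $t$ read only nodes of smaller depth. Thus $2m$ extractions and one subtraction give $\Delta_t$, and $h=4m+2$ suffices.

(ii) Assign to the $w$ bits distinct monomials $Z_1^aZ_2^{a'}$ with $a,a'<\lceil\sqrt w\rceil$. Let $V_t$ have the bits after gate $t$ as its coefficients. Suppose gate $t$ has control bits $v_1,v_2$ and changes its target from $v_3$ to $v_3'$. Then

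$$v_3'-v_3=v_1v_2(1-2v_3)=-v_1v_2(1-2v_3').$$

The polynomial $\Delta_t$ is this number times the monomial of the target. Each bit is obtained by two extractions, so $h=7$ suffices from either side. $\square$

**Proof of Lemma 4.** We may assume $P$ is nonempty. For a multilinear $Q\in\mathbb F_q[Y_0,\dots,Y_{r-1}]$, write $Q[f]=Q(f,f',\dots,f^{(r-1)})$. This is a polynomial in $X$ of degree at most $r\delta$. Requiring $Q[f]=0$ for all $f\in P$ imposes fewer than $2^r$ homogeneous linear conditions on the $2^r$ coefficients of $Q$. Let $Q_0$ be a nonzero solution.

While $Q_i$ is not constant, let $Y_{e_i}$ be its variable of largest index and write

$$Q_i=Q_{i+1}Y_{e_i}+G_i,$$

where $Q_{i+1}\ne0$ and $G_i$ involve only variables of smaller index. The process ends at a nonzero constant. For $f\in P$, let $i(f)\ge1$ be the least $i$ with $Q_i[f]\ne0$. Define $\mathrm{Bad}(f)$ as the set of roots of $Q_{i(f)}[f]$. It has at most $r\delta$ elements.

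Suppose $f\equiv g$ modulo $(X-j)^r$, and $j$ is bad for neither. Then $Q_i[f](j)=Q_i[g](j)$ for all $i$. The first index at which this value is nonzero equals both $i(f)$ and $i(g)$. Call it $i+1$, and put $e=e_i$. Subtracting the identities $Q_i[f]=0$ and $Q_i[g]=0$ gives

$$Q_{i+1}[f]\,(f-g)^{(e)}=\big(Q_{i+1}[g]-Q_{i+1}[f]\big)g^{(e)}+G_i[g]-G_i[f]. \tag{9}$$

Assume $f\ne g$, and let $\nu$ be the order of vanishing of $f-g$ at $j$. Then $e<r\le\nu\le\delta<q$. Since $Q_{i+1}[f](j)\ne0$, the left side of (9) vanishes at $j$ to order exactly $\nu-e$. The derivatives of $f$ and $g$ of order below $e$ agree modulo $(X-j)^{\nu-e+1}$, so the right side is divisible by that power. This is a contradiction. $\square$

**Proof of Theorem 2.** Let $C$ be a large absolute constant, and choose a prime $q$ between $2^{C\Lambda}$ and $2^{C\Lambda+1}$. Take the program of Lemma 3(i), whose lists have at most $c=O(\Lambda)$ entries. Set

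$$s=Nq^{M-1},\qquad k=As,\qquad K=kq .$$

Let $r$ be the least positive integer with $2^r>3cK(2Mr^2+1)$, and put $\delta=2Mr$. Then $r=O(C\Lambda^2)$, and $\delta<q$ when $C$ is large.

*The chain.* For a polynomial $P$ and a point $z\in\mathbb F_q^M$, define

$$P[z]=P\big((X-z_1)^r,\dots,(X-z_M)^r\big)\in\mathbb F_q[X].$$

For a line $\ell$ in direction $i$, define $P[\ell]\in\mathbb F_q[X][Z_i]$ by making the same substitutions in every variable except $Z_i$. For $z\in\ell$, substituting $Z_i=(X-z_i)^r$ into $P[\ell]$ gives $P[z]$.

The map $P\mapsto P[\ell]$ is a ring homomorphism that commutes with extracting coefficients of $Z_i$. For a line in direction $i_t$, identity (6) therefore remains true when this map is applied to the entries and to the coefficients of $\Phi_t$.

Let $\Sigma_{t,\ell}$ consist of all tuples in $\mathbb F_q[X][Z_{i_t}]$, indexed by the entries of $\mathcal L_t^+$, that satisfy this restricted identity and have degree at most 2 in $Z_{i_t}$ and at most $\delta$ in $X$. The map $\mathrm{in}_{t,z}$ substitutes $Z_{i_t}=(X-z_{i_t})^r$ in the components belonging to $\mathcal L_{t-1}$. The map $\mathrm{out}_{t,z}$ does the same for $\mathcal L_t$.

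*Losslessness.* Take at most $K$ symbols. Each component has the form $f_0+f_1Z_{i_t}+f_2Z_{i_t}^2$, so at most $3cK$ polynomials $f_a\in\mathbb F_q[X]$ occur. Apply Lemma 4 to this set. Let $P_j$ consist of the symbols for which $j$ is not bad for any of their polynomials. Each symbol is excluded for at most $3cr\delta$ values of $j$.

Suppose two symbols in $P_j$ have the same incoming label, or the same outgoing label, at the point with $z_{i_t}=j$. For each component in the shorter list, their coefficients satisfy

$$(f_0-g_0)+(f_1-g_1)(X-j)^r+(f_2-g_2)(X-j)^{2r}=0 .$$

Reducing modulo $(X-j)^r$ and using Lemma 4 gives $f_0=g_0$. Dividing by $(X-j)^r$ and repeating gives $f_1=g_1$ and $f_2=g_2$. The symbols thus agree on the shorter list. By the restricted identity, they also agree on the remaining component. Both families are therefore $(K,\varepsilon)$-lossless with

$$\varepsilon=3cr\delta/q=O(C^2\Lambda^6)/q .$$

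Since $N=O(S\Lambda)$ and $q\ge(SA)^C$, a large enough $C$ gives $2N(2\varepsilon+1/q)\le1/A$. Theorem 1 proves (i) with $\kappa=2N$. Moreover,

$$n\le s\,q^{3c(\delta+1)}=2^{O(\Lambda^5)},\qquad d\le2qn .$$

*The sparse vector.* Let block $(t,\ell)$ of $\mathbf x_\omega$ be the indicator of the symbol $\mathcal L_t^+[\ell]$. There are $s$ blocks. For $t\ge2$, both terms in (3) equal the indicator of $\mathcal L_{t-1}[z]$ and cancel. For $t=1$, (3) equals $1/(2q)$ times the indicator of $V_0[z]$.

For $b\in\{0,1\}$, let $J_b$ contain the coordinate with symbol $(V_0[\ell],b,0)$ from every block $(t,\ell)$ with $t>N/2$. This proves (ii).

Each coefficient of $V_0[z]$ or $V_0[\ell]$ is a fixed linear combination modulo $q$ of the input bits. Each bit required in (iii) is either constant or tests whether these coefficients equal fixed values. Such a test has size $2^{O(\Lambda)}$ and depth $\Lambda^{O(1)}$, which proves (iii). $\square$

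**Proof of Theorem 3.** It suffices to treat circuits with one output. Suppose $\alpha$ is achievable, and apply Theorem 2 with $A=16$. Then $L=(\log S)^{O(1)}$ in Definition 1.

Fix a distribution of inputs $\omega$, and take an encoder $f$ for the distribution of $\mathbf x_\omega/s$. By Markov's inequality, $\hat{\mathbf x}=sf(\mathbf y_\omega/s)$ satisfies $\|\hat{\mathbf x}-\mathbf x_\omega\|_1<s/2$ with probability at least $4/5$. Compose the circuit of Theorem 2(iii), the circuit of Lemma 1, and the comparison (7). This gives a circuit of size $2^{(\log S)^{O(1)}}$ and depth $T^\alpha(\log S)^{O(1)}$ that agrees with $\mathcal C$ with probability at least $4/5$.

These bounds do not depend on the distribution, and only finitely many circuits satisfy them. By the minimax theorem, some distribution over such circuits is correct with probability at least $4/5$ on every fixed input. By Hoeffding's inequality and a union bound over at most $2^S$ inputs, the majority of some $O(S)$ of them is correct on all inputs. Majority has depth $O(\log S)$. Hence, for a constant $C_1$, every circuit of size $S\ge4$ and depth $T$ has an equivalent circuit with

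$$\text{size}\le2^{(\log S)^{C_1}},\qquad\text{depth}\le T^\alpha(\log S)^{C_1}. \tag{10}$$

Taking $\alpha=0$ proves one direction of (i). For (ii), apply (10) a constant number $j$ of times, where $\alpha^j\le\gamma$. The logarithm of the size remains polylogarithmic in $S$, and the depth becomes $T^{\alpha^j}(\log S)^{O(1)}$.

For the other direction of (i), let $\mathbf D$ satisfy $\mathrm{NSP}(s,1/16,\kappa)$. Let $\mathbf y=\mathbf D\mathbf x$, where $\mathbf x$ is $s$-sparse and $\|\mathbf x\|_1\le1$. Put $\eta=1/(200\lceil\kappa\rceil)$, and round the entries of $\mathbf D$ and $\mathbf y$ to multiples of $\eta/d$, obtaining $\tilde{\mathbf D}$ and $\tilde{\mathbf y}$. Let $\hat{\mathbf x}$ have minimum $\ell^1$-norm subject to $\|\tilde{\mathbf D}\hat{\mathbf x}-\tilde{\mathbf y}\|_1\le2\eta$.

The vector $\mathbf x$ is feasible, so $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$. For $\mathbf v=\hat{\mathbf x}-\mathbf x$, this implies $\|\mathbf v\|_1\le2\|\mathbf v\|_{(s)}$ and $\|\mathbf D\mathbf v\|_1\le4\eta$. By (2), $\|\mathbf v\|_1\le10\kappa\eta\le1/20$.

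One layer of step units computes $\tilde{\mathbf y}$ in unary. Linear programming is in P, so a circuit of size $\mathrm{poly}(dn\kappa)$ computes $\hat{\mathbf x}$ from $\tilde{\mathbf y}$ to $\ell^1$-error $1/20$. By assumption, each output bit has a circuit of depth $L^{O(1)}$, and hence of size $2^{L^{O(1)}}$. NAND gates are step units, and a final affine layer converts bits to numbers. The resulting encoder has error at most $1/10$ on every admissible signal. $\square$

**Proof of Theorem 4.** Choose a prime $q$ between $2^{C\Lambda}$ and $2^{C\Lambda+1}$, and take the program of Lemma 3(ii), with at most $c=O(1)$ entries per list. Set $s=Nq$, $k=As$, $K=kq$ and $\delta=\lceil\sqrt w\rceil$. Let $r=O(C\Lambda)$ be the least positive integer with $2^r>crK(r\delta+1)$.

We use different restriction maps. Let $P[z]$ be the residue of $P$ modulo the ideal generated by $(Z_1-z_1)^r$ and $(Z_2-z_2)^r$. For a line $\ell$ in direction 1, with second coordinate $z_2$, let $P[\ell]$ be the residue modulo $(Z_2-z_2)^r$ alone. It has a unique expression

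$$\sum_{a<r}f_a(Z_1)(Z_2-z_2)^a. \tag{11}$$

Direction 2 is symmetric. Again $P\mapsto P[\ell]$ is a ring homomorphism that commutes with coefficient extraction in the direction of $\ell$.

Let the symbols be the tuples of elements (11), with $\deg f_a<\delta$, that satisfy the restricted identity (6). The incoming and outgoing maps reduce each $f_a$ in the relevant components modulo $(Z_{i_t}-z_{i_t})^r$. A set of $K$ symbols involves at most $crK$ polynomials $f_a$. Applying Lemma 4 and defining $P_j$ as before, both families are $(K,\varepsilon)$-lossless with $\varepsilon=cr^2\delta/q$. For large $C$,

$$A\sqrt k\cdot2N(2\varepsilon+1/q)=O\big((AT)^{3/2}C^2\Lambda^2\sqrt w\big)/\sqrt q\le1 .$$

The vector $\mathbf D\mathbf v$ has $Nq^2$ blocks. For $|J|\le k$, (5) and the Cauchy–Schwarz inequality give

$$\|\mathbf v_J\|_2\le\|\mathbf v\|_{(k)}\le\frac{\|\mathbf v\|_1}{A\sqrt k}+2N\sqrt{kNq^2}\,\|\mathbf D\mathbf v\|_2 .$$

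This is (8) with $\tau=(TwA)^{O(1)}$. Also $n\le s\,q^{cr\delta}=2^{O(\sqrt w\Lambda^2)}$ and $d\le2qn$. The vector $\mathbf x_\omega$ and the sets $J_b$ are defined as in the proof of Theorem 2. The coefficients of $V_0[z]$ and $V_0[\ell]$ are again linear in the input bits, so (ii) and (iii) follow in the same way.

For the last assertion, take $A=16$. Then $\tau\le(Tw)^{C_2}$ for an absolute constant $C_2$. Put $\alpha_0=1/(2C_2)$. The assumed encoders have depth $\sqrt T\,\mathrm{poly}(w,\log T)$ and size $2^{O(\sqrt w\log^2(Tw))}$. The simulation, minimax and majority steps in the proof of Theorem 3 preserve these bounds. $\square$

**Proof of Theorem 5.** We have $F_p(\mathbf x_\omega)=\lambda s$. Let $F_p(\hat{\mathbf x})\le A\lambda s/8$, and put $\mathbf v=\hat{\mathbf x}-\mathbf x_\omega$. Then $\|\hat{\mathbf x}\|_p\le As/8$, so $\|\mathbf v\|_p\le As/4$. Moreover,

$$\kappa\|\mathbf D\mathbf v\|_1\le\kappa\sqrt{dA\lambda s/8}\le1/8 .$$

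If $p=1$, then (2) gives $\|\mathbf v\|_{(s)}\le s/4+1/8<s/2$. If $p=0$, then $\|\mathbf v\|_1=\|\mathbf v\|_{(As)}\le\|\mathbf v\|_1/A+1/8$, so $\|\mathbf v\|_1\le1/7$. In both cases (7) holds.

Finally, suppose $F_0(\hat{\mathbf x})\le\lambda s$. The bound $\|\mathbf v\|_1\le1/7$ shows that $\mathrm{supp}(\hat{\mathbf x})$ contains $\mathrm{supp}(\mathbf x_\omega)$. Hence the supports are equal and $\mathbf D\mathbf v=\mathbf 0$. By (2), $\mathbf v=\mathbf 0$. $\square$

## 8 CONCLUSION

The null space property makes noiseless $\ell^0$ minimization solvable in polynomial time, but the resulting problem can still carry out an arbitrary sequential computation. Unless all circuits can be parallelized, no encoder improves on the exponent of accelerated first-order methods over this class. General guarantees for shallow encoders must therefore use further structure in the dictionary or the signals.

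The embeddings are unconditional, while the depth lower bounds rest on complexity assumptions. The hard dictionaries have super-polynomial size, and the hard signal distributions are chosen adversarially. We have not obtained a polynomial-size embedding, or a tight exponent under the $\ell^2$ condition (8).

## References

P. Ablin, T. Moreau, M. Massias, and A. Gramfort. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

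T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

M. Colbrook, V. Antun, and A. Hansen. The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem. *PNAS*, 2022.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

S. Goldwasser, Y. T. Kalai, and G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.

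K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. *NeurIPS*, 2023.

Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.

C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

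Y. Yang and J. Yu. Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. *UAI*, 2019.
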